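# Nearly Optimal Explanations under the Right to be Forgotten

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual explanation can stop working once training points are deleted and the model is refitted. For regularized logistic regression on $n$ points, Krishna, Ma and Lakkaraju (2023) compute explanations that survive any $k$ deletions and cost $O(k/n)$ more than a non-robust explanation. We ask how close an efficient algorithm can come to the *cheapest robust* explanation. Known influence-function estimates give an excess cost of $O(k^2/n^2)$. We prove that achieving $k^{2-\varepsilon}/n^2$ for every user is NP-hard. Our main result shows that this obstacle concerns few users. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm whose output is always robustly valid and always within $O(k^2/n^2)$ of optimal. Its excess cost is $O(1/n^2)$, independently of $k$ and of the dimension $d$, for all but an $O(d^4\phi k^{1+\varepsilon}/n)$ fraction of any user population with density parameter $\phi$. No distributional assumption is made on the training data.

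## 1 Introduction

Data protection rules can affect an automated decision in two ways. Under the *right to explanation*, a rejected applicant may ask what to change in order to be accepted. The usual answer is a *counterfactual explanation* (CFE), a nearby input that the model accepts (Wachter et al., 2018). Under the *right to be forgotten*, other people may withdraw their records from the training set. Pawelczyk et al. (2022) showed that a few such withdrawals can invalidate many explanations.

Krishna et al. (2023) therefore defined the $k$-removal-robust CFE, the nearest input accepted by all $\binom nk$ retrained models. Their method, ROCERF, linearizes these models around the original one. Their main theorem states that, for regularized logistic regression, its output is robustly valid and costs at most $O(k/n)$ more than the non-robust CFE.

This guarantee has the same order as the entire effect of $k$ deletions. It therefore does not distinguish the effort that robustness requires from the effort wasted by the algorithm. We study the latter quantity, the *excess cost* over the optimal robust CFE. A single linearization is accurate to $O(k^2/n^2)$. Once $k\gg\sqrt n$, this error bound exceeds the effect of deleting one more point.

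We propose REcourse by Covering And Pruning (RECAP). It linearizes repeatedly around reweighted datasets and discards the deletions that it can certify to be harmless. A search of this kind would normally take time exponential in the dimension. We prove that, for most users, the remaining deletions vary significantly in only a constant number of directions. The results are summarized below.

| | Users | Cost of a robustly valid CFE |
|---|---|---|
| Krishna et al. (2023) | all | non-robust optimum $+\,O(k/n)$ |
| Known estimates; see Theorem 4.1(b) | all | robust optimum $+\,O(k^2/n^2)$ |
| **Theorem 4.1(c)** | most | robust optimum $+\,O(1/n^2)$ |
| **Theorem 4.3** | all | robust optimum $+\,k^{2-\varepsilon}/n^2$ is NP-hard |

## 2 Related Work

Most work on robust recourse protects against a prescribed set of models. Examples include norm balls (Upadhyay et al., 2021; Kyaw et al., 2025), ellipsoids (Turbal et al., 2026), and explicit finite lists (Jabbari, 2026). The models produced by deletions are exponentially many and are given only implicitly, so optimality for those sets does not carry over. The closest work is Krishna et al. (2023), whose formulation we adopt.

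Second-order error bounds for influence functions and Newton steps appear in Giordano et al. (2019), Koh et al. (2019), and Broderick et al. (2020). Rubinstein and Hopkins (2025) sharpen them for Gaussian features. Finding the worst deletion is known as most influential subset selection (Hu et al., 2024). For least squares, Moitra and Rohatgi (2023) study fractional deletions and give algorithms exponential in the dimension, together with conditional lower bounds. Konrad and Kuschnig (2026) solve linear-fractional objectives exactly, and Weiner et al. (2026) accelerate a greedy heuristic. We know of no earlier guarantee below order $k^2/n^2$ for removal-robust recourse with arbitrary data and running time polynomial in the dimension.

Our model of users comes from smoothed analysis (Spielman and Teng, 2004; see Cortild and Cartis, 2026, for continuous optimization). Lemma B.2 is a continuous relative of the isolation lemma of Beier and Vöcking (2006). It quantifies the classical fact that convex functions are twice differentiable almost everywhere. We also borrow second-order pruning from global optimization (Du and Kearfott, 1994) and pipage rounding from Ageev and Sviridenko (2004). The main new ingredient is the dimension bound in Lemma B.3.

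## 3 Our Framework RECAP

### 3.1 Problem Definition

Let $\mathcal X$ be the Euclidean unit ball in $\mathbb R^d$. Other radii follow by rescaling. The training data $(x_i,y_i)\in\mathcal X\times\{-1,1\}$, $i\le n$, are arbitrary. The model $f_\theta(x)=\theta^\top x$ accepts $x$ when $f_\theta(x)\ge0$. For $1\le k<n$, put
$$z_i=y_ix_i,\qquad \ell(t)=\log(1+e^{-t}),\qquad N=n-k,\qquad \alpha=k/n .$$
Let $P=\{w\in[0,1]^n:\sum_iw_i=N\}$. Its vertex set $\mathcal W^{(k)}=P\cap\{0,1\}^n$ encodes the removals of $k$ points. For $\gamma>0$, define
$$L_w(\theta)=\frac1{\|w\|_1}\sum_iw_i\,\ell(\theta^\top z_i)+\gamma\|\theta\|^2,\qquad \theta_w=\arg\min_\theta L_w(\theta),\qquad H_w=\nabla^2L_w(\theta_w).$$
The original model is $\theta_{\mathbf 1}$. Fix $0<b_0\le\|\theta_{\mathbf 1}\|$; the bound of Krishna et al. also depends on this norm. **All constants depend only on $\gamma$ and $b_0$.** The unindexed constant $C$ may change from line to line.

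**Definition 3.1** (Removal-robust CFE; Krishna et al., 2023). A point $x$ is *robustly valid* if $\theta_w^\top x\ge0$ for all $w\in\mathcal W^{(k)}$. For a user $x_0\in\mathcal X$, let $\mathrm{OPT}_k(x_0)$ be the minimum of $\|x-x_0\|$ over robustly valid $x\in\mathcal X$. Let $\mathrm{OPT}_0(x_0)$ be the minimum under the single constraint $\theta_{\mathbf 1}^\top x\ge0$.

**Definition 3.2** (Smooth population). A probability density $\pi$ supported on $\mathcal X$ is *$\phi$-smooth* if, for every coordinate $j$,
$$\int\operatorname*{ess\,sup}_{x_j}\pi(x)\,dx_{-j}\le\phi .$$

Necessarily $\phi\ge1/2$. The uniform density on $\mathcal X$ is $\sqrt d$-smooth. An arbitrary random vector plus independent $\mathcal N(0,\tau^2I)$ noise, conditioned on lying in $\mathcal X$, is $(1/\tau)$-smooth if that event has probability at least $1/2$. The population may depend on the training data.

### 3.2 Approximating the Removal-Robust CFE

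Here we assume that $\alpha$ is below a small constant, so that no $\theta_w$ vanishes. Appendix A handles the other case.

**A First-Order Solution.** Let $\tilde\theta_w=\theta_{\mathbf 1}-H_{\mathbf 1}^{-1}\nabla L_w(\theta_{\mathbf 1})$ and $\delta=(1+\gamma)\alpha^2/(4\gamma^3)$. We first solve
$$\min_{x\in\mathcal X}\|x-x_0\|\quad\text{subject to}\quad\tilde\theta_w^\top x\ge\delta\ \text{ for all }w\in P. \tag{1}$$
Up to normalization, this is ROCERF with a smaller margin. Since $\tilde\theta_w$ is affine on $P$, linear programming duality turns (1) into a convex program of polynomial size. Its solution is our fallback.

**Searching over Weights.** Define
$$p_w=\frac{\theta_w}{\|\theta_w\|},\qquad F(w)=-x_0^\top p_w,\qquad F^*=\max_PF,\qquad \operatorname{gap}(w)=F^*-F(w).$$
Every robustly valid $x$ satisfies $\|x-x_0\|\ge(x-x_0)^\top p_w\ge F(w)$ for $w\in\mathcal W^{(k)}$. Hence
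$$\mathrm{OPT}_k(x_0)\ge\max\Big\{0,\max_{w\in\mathcal W^{(k)}}F(w)\Big\}. \tag{2}$$
We will nearly maximize the nonconcave function $F$ and then move $x_0$ along the corresponding direction $p_w$.

**Approximating the Objective.** Fix an *anchor* $v\in P$. Write $\Phi(\theta)=-x_0^\top\theta/\|\theta\|$ and
$$u_v=H_v^{-1}\nabla\Phi(\theta_v),\quad g_i=\ell'(\theta_v^\top z_i)z_i,\quad h_i=\ell''(\theta_v^\top z_i)z_iz_i^\top,\quad a_i=(g_i,h_iu_v)\in\mathbb R^{2d}.$$
Define a linear map, an affine approximation, and a convex region by
$$A_v\xi=\frac1N\sum_i\xi_ia_i,\qquad F_v(w)=F(v)-\frac1N\sum_i(w_i-v_i)\,u_v^\top g_i,$$
$$R(v,r)=\{w\in P:\|A_v(w-v)\|\le r\}.$$
Lemma B.1 shows that $|F-F_v|=O(r^2)$ on $R(v,r)$. This holds even when $w$ and $v$ delete entirely different points.

**Pruning and Covering.** We begin with one region of radius $O(\alpha)$ that contains all of $P$. In each of $T$ rounds, we discard the weights whose approximate objective is too small. We then cover what remains by regions whose radius is smaller by a factor $K=2k^{1/T}$. To construct the cover, we find a subspace close to the image of the remaining weights under $A_v$, and place a grid in that subspace. The final radius is $O(1/n)$. Appendix A gives the full algorithm, including a check that certifies validity.

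### 3.3 Practical Considerations

**Computation Costs.** Like Krishna et al., we analyze exact minimizers. A *step* is an arithmetic operation, a fit of a weighted logistic regression together with its derivatives, or the solution of a second-order cone program of size $\mathrm{poly}(n,d)$. We do not analyze floating-point error.

**Hyperparameters.** Besides $k$, the only parameter is the number of rounds $T$. The algorithm does not need to know the population or $\phi$, and it perturbs neither the user nor the data.

## 4 Theoretical Analysis of Validity and Cost

We first state the guarantee for RECAP. We then show that its exceptional set of users cannot be eliminated.

### 4.1 Analysis on Linear Models

**Theorem 4.1** (Validity and Near-Optimal Cost on Logistic Regression). *For every integer $T\ge1$ and every $x_0\in\mathcal X$, RECAP takes $2^{O(T^2)}k^{O(T)}\mathrm{poly}(n,d)$ steps and returns a point $\hat x\in\mathcal X$ with the following properties.*

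*(a) The point $\hat x$ is robustly valid.*

*(b) Its cost satisfies*
$$\|\hat x-x_0\|\le\mathrm{OPT}_k(x_0)+\frac{Ck^2}{n^2}\le\mathrm{OPT}_0(x_0)+\frac{C'k}{n}.$$

*(c) If $x_0$ is drawn from a $\phi$-smooth density, then*
$$\Pr\left[\|\hat x-x_0\|\le\mathrm{OPT}_k(x_0)+\frac{CT}{n^2}\right]\ \ge\ 1-\frac{C\,T^4d^4\phi\,k^{1+4/T}}{n}.$$

*Proof Sketch.* For most users, all near-maximizers of $F$ have almost the same direction $p_w$. This alone does not make the search small, because those near-maximizers may have different norms $\|\theta_w\|$ and different Hessians. By duality, however, it forces the gradients of the points that are still undecided to satisfy an approximate linear equation. For the logistic loss, $h_iu_v$ is a bounded multiple of $g_i$. The solutions of the equation therefore lie near a Krylov subspace of dimension $O(T)$, which bounds the number of regions. The same dimension bound yields a near-maximizer with only $O(T)$ fractional weights, and rounding each one loses $O(1/n^2)$. The full proof is in Appendix B. ∎

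Taking $T=\lceil4/\varepsilon\rceil$ gives the result in the abstract. For example, let $k=n^{3/4}$, let $d$ and $\phi$ be $n^{o(1)}$, and take $T=13$. A single linearization guarantees excess cost $O(n^{-1/2})$. RECAP guarantees $O(n^{-2})$ for a $1-o(1)$ fraction of users.

**Remark 4.2.** Parts (a) and (b) recover the validity and the $O(k/n)$ rate of Theorem 4.1 of Krishna et al. on the ball. Part (b) uses only known estimates. The new guarantee is part (c), which is informative when $d^4\phi k^{1+\varepsilon}\ll n$. Its probability concerns cost only, since validity holds for every user and every deletion.

### 4.2 Analysis on Worst-Case Users

**Theorem 4.3** (Optimality of the Worst-Case Exponent). *Fix $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, on every rational instance, a robustly valid $\hat x\in\mathcal X$ with*
$$\|\hat x-x_0\|\le\mathrm{OPT}_k(x_0)+\frac{k^{2-\varepsilon}}{n^2}.$$
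*This holds even when $\gamma=1/2$, $\|\theta_{\mathbf 1}\|\ge1/3$, $d\le k^\varepsilon$ and $k\le n^\varepsilon$.*

The proof, in Appendix C, constructs a user for whom many deletions tie to first order. The second-order term then encodes a clique problem. For small $\varepsilon$, these datasets lie in the range where Theorem 4.1(c) applies to uniformly distributed users. On the same datasets, therefore, almost every user receives excess cost $O(1/n^2)$.

## 5 Conclusions

For regularized logistic regression, the best worst-case exponent of $k$ in the excess cost of polynomial-time removal-robust recourse is two, unless $\mathrm P=\mathrm{NP}$. For most users the dependence on $k$ disappears, with no loss of validity.

These results are theoretical. We have not implemented RECAP or optimized its running time or the factor $d^4$. We also do not treat nonlinear models or constraints on which features may change. Whether most users can be served exactly optimally remains open.

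## A The Optimization Algorithm

Let $C_0\ge1$ be the constant of Lemma B.1. Choose $0<c_0\le1/(2C_0)$ so small that $\alpha\le c_0$ implies
$$\alpha\le\min\{1/2,\gamma b_0/2\},\qquad4\delta\le b_0,\qquad6C_0^4\alpha^2\le1 .$$
Set
$$K=2k^{1/T},\qquad q=8T+10,\qquad r_t=C_0\alpha K^{-t},\qquad E_t=C_0^2r_t^2 .$$
In particular, $E_T\le C_0^4/n^2$.

**Subroutine SPAN$(v,r,W)$.** The input is a nonempty compact convex set $W\subseteq R(v,r)$. Put $\eta=r/(8K\sqrt{2d})$, start with $U=\{0\}\subseteq\mathbb R^{2d}$, and repeat the following.

1. Choose an orthonormal basis of $U^\perp$. For each basis vector $e$, maximize $\pm e^\top A_v(w-v)$ over $w\in W$.
2. If no value exceeds $\eta$, return $U$.
3. Otherwise enlarge $U$ by one vector $A_v(w-v)$ attaining such a value. If now $\dim U=q$, report failure.

On success, $\dim U<q$ and
$$\operatorname{dist}(A_v(w-v),U)\le r/(8K)\qquad\text{for all }w\in W. \tag{3}$$

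**Algorithm RECAP.**

1. If $\alpha>c_0$, return $0$. Otherwise let $x^{(1)}$ solve (1). If $\alpha K>c_0$, return $x^{(1)}$.
2. Let $\mathcal A_0$ consist of one arbitrary point of $P$.
3. For $t=0,\dots,T$, compute
$$\mu_t=\max_{v\in\mathcal A_t}\ \max_{w\in R(v,r_t)}F_v(w).$$
If $t<T$, build $\mathcal A_{t+1}$ by doing the following for each $v\in\mathcal A_t$.
   - Let $W_t(v)=\{w\in R(v,r_t):F_v(w)\ge\mu_t-6E_t\}$. Skip $v$ if this set is empty.
   - Compute $U=\mathrm{SPAN}(v,r_t,W_t(v))$. On failure, return $x^{(1)}$.
   - Tile $U$ by cubes of diameter $r_t/(4K)$. For each cube containing the orthogonal projection of $A_v(w-v)$ for some $w\in W_t(v)$, add one such $w$ to $\mathcal A_{t+1}$.
4. Let $\hat w$ attain $\mu_T$. If $\|p_v-p_{\hat w}\|>C_0r_t$ for some $t\le T$ and $v\in\mathcal A_t$, return $x^{(1)}$.
5. Put $\lambda=\max\{0,\mu_T+5E_T\}$. Let $x^{(2)}$ be the projection of $x_0$ onto the ray $\{s(x_0+\lambda p_{\hat w}):s\ge0\}$. Return the cheaper of $x^{(1)}$ and $x^{(2)}$.

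Replacing a point by the projection of $x_0$ onto its ray preserves robust validity and does not increase cost. The projection has norm at most $\|x_0\|$, so it lies in $\mathcal X$.

## B Proof of Theorem 4.1

### B.1 Useful Facts of Regularized Logistic Regression

In B.1 and B.2, assume $\alpha\le\min\{1/2,\gamma b_0/2\}$. The logistic loss satisfies
$$|\ell'|\le1,\qquad 0<\ell''\le\min\{1/4,|\ell'|\},\qquad |\ell'''|\le1 .$$
Thus $2\gamma I\preceq\nabla^2L_w\preceq(2\gamma+\frac14)I$, the Hessian is $1$-Lipschitz in operator norm, and $\|\theta_w\|\le1/(2\gamma)$.

For $v,w\in P$ we have $\|w-v\|_1\le2k$ and $\sum_i|w_i/N-1/n|\le2\alpha$. The second inequality gives $\|\nabla L_w(\theta_{\mathbf 1})\|\le2\alpha$ and $\|\nabla^2L_w(\theta_{\mathbf 1})-H_{\mathbf 1}\|\le\alpha/2$. Strong convexity and a Taylor expansion of $\nabla L_w(\theta_w)=0$ then give
$$\|\theta_w-\theta_{\mathbf 1}\|\le\frac\alpha\gamma\le\frac{b_0}2,\qquad\|\theta_w-\tilde\theta_w\|\le\frac1{2\gamma}\Big(\frac{\alpha^2}{2\gamma}+\frac{\alpha^2}{2\gamma^2}\Big)=\delta. \tag{4}$$

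On the ball of radius $b_0/2$ about $\theta_{\mathbf 1}$, the first two derivatives of $\theta/\|\theta\|$ and of $\Phi$ have operator norm at most $C$. Hence $\|u_v\|\le C$ and $\|a_i\|\le C$. Finally, $\ell''\le|\ell'|$ implies
$$a_i=(g_i,\omega_ig_i)\qquad\text{for scalars }\omega_i\text{ with }|\omega_i|\le\|u_v\|\le C. \tag{5}$$

### B.2 Lemmas

For an anchor $v$, define
$$b_i=\frac{(I-p_vp_v^\top)H_v^{-1}g_i}{\|\theta_v\|},\qquad B_v\xi=\frac1N\sum_i\xi_ib_i .$$

**Lemma B.1** (Local approximation). *There is $C_0\ge1$ such that, for all $x_0\in\mathcal X$ and $v,w\in P$, with $\rho=\|A_v(w-v)\|$:*

*(i) $\rho\le C_0\alpha$ and $\|p_w-p_v\|\le C_0\rho$;*

*(ii) $|F(w)-F_v(w)|\le C_0\rho^2$;*

*(iii) $\|p_w-p_v+B_v(w-v)\|\le C_0\alpha\rho$;*

*(iv) $\|A_w\xi-A_v\xi\|\le C_0\alpha\rho$ whenever $\|\xi\|_1\le2k$.*

*Proof.* Put $G=\frac1N\sum_i(w_i-v_i)g_i$, $D=\frac1N\sum_i(w_i-v_i)h_i$ and $\Delta=\theta_w-\theta_v$. Then $A_v(w-v)=(G,Du_v)$. Since $\|w-v\|_1/N\le4\alpha$, both $\rho$ and $\|D\|$ are $O(\alpha)$. Since $\nabla L_w(\theta_v)=G$, strong convexity gives $\|\Delta\|\le\rho/(2\gamma)$. This proves (i).

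Expanding $\nabla L_w(\theta_w)=0$ at $\theta_v$ gives
$$H_v\Delta=-G-D\Delta+O(\rho^2). \tag{6}$$
Taking the inner product with $u_v$, we obtain
$$\nabla\Phi(\theta_v)^\top\Delta=-u_v^\top G-(Du_v)^\top\Delta+O(\rho^2)=-u_v^\top G+O(\rho^2).$$
Taylor's theorem for $\Phi$ proves (ii). Equation (6) also gives $\Delta=-H_v^{-1}G+O(\alpha\rho)$. Taylor's theorem for $\theta/\|\theta\|$ proves (iii).

Finally, $H_w-H_v=D+O(\rho)$, so
$$H_w(u_w-u_v)=\nabla\Phi(\theta_w)-\nabla\Phi(\theta_v)-(H_w-H_v)u_v=-Du_v+O(\rho)=O(\rho).$$
Each $a_i$ is a $C$-Lipschitz function of $(\theta_v,u_v)$ on the relevant bounded set. It therefore changes by $O(\rho)$ when the anchor moves from $v$ to $w$, which proves (iv). ∎

For $x_0\in\mathbb R^d$, let $\kappa_j(x_0)\in[0,\infty]$ be the infimum of those $t\ge0$ for which
$$|(p_w)_j-(p_{w'})_j|\le t\sqrt{\operatorname{gap}(w)+\operatorname{gap}(w')}\qquad\text{for all }w,w'\in P. \tag{7}$$
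If $\kappa_j$ is finite, then (7) holds with $t=\kappa_j$. Put $\kappa=\sum_j\kappa_j$.

**Lemma B.2** (Isolation). *If $x_0$ has a $\phi$-smooth density, then $\Pr[\kappa>t]\le Cd^2\phi\alpha/t^2$ for all $t>0$.*

*Proof.* Fix all coordinates of $x_0$ except the $j$-th, and let $\psi(s)$ be the value of $F^*$ when that coordinate is $s$. The function $\psi$ is convex. By Lemma B.1(i), its slopes lie in an interval of length $C_0^2\alpha$. Thus $\psi''$ is a nonnegative measure of total mass at most $C_0^2\alpha$.

Suppose $\kappa_j>t$ at $s$. Then some $w,w'$ satisfy
$$\beta:=|(p_w)_j-(p_{w'})_j|>t\sqrt\Gamma,\qquad\text{where }\Gamma=\operatorname{gap}(w)+\operatorname{gap}(w').$$
Take $h=2\beta/t^2$. Bounding $\psi(s+h)$ from below with one of these weights and $\psi(s-h)$ with the other gives
$$h\,\psi''\big((s-h,s+h)\big)\ge\psi(s+h)+\psi(s-h)-2\psi(s)\ge h\beta-\Gamma>\frac{h^2t^2}4 .$$

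The Hardy–Littlewood maximal inequality states that, for a finite nonnegative measure $\nu$ on $\mathbb R$, the set $\{s:\sup_{h>0}\nu((s-h,s+h))/(2h)>y\}$ has Lebesgue measure at most $3\nu(\mathbb R)/y$. Apply it with $\nu=\psi''$ and $y=t^2/8$. The set where $\kappa_j>t$ has measure at most $C\alpha/t^2$ on each line. By Definition 3.2,
$$\Pr[\kappa_j>t]\le a^2/t^2,\qquad\text{where }a^2=C\phi\alpha .$$
For $\mathcal E=\{\kappa>t\}$, it follows that
$$t\Pr[\mathcal E]\le\sum_j\mathbb E[\kappa_j1_{\mathcal E}]\le d\int_0^\infty\min\{\Pr[\mathcal E],a^2/s^2\}\,ds=2da\sqrt{\Pr[\mathcal E]}.$$
Rearranging proves the lemma. ∎

Call $x_0\in\mathcal X$ *regular* if
$$\kappa(x_0)+d\alpha\le\kappa_*:=\frac{c_1}{T^2K^2d}.$$
The constant $c_1\in(0,1/4]$ is fixed in the next proof. The constants $C$ in that proof do not depend on it.

**Lemma B.3** (Few directions). *Let $x_0$ be regular, $v\in P$ and $r\ge r_T$. Let $W\subseteq R(v,r)$ be nonempty, compact and convex, with $\operatorname{gap}\le8C_0^2r^2$ on $W$. Then $\mathrm{SPAN}(v,r,W)$ succeeds.*

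*Proof.* Suppose it fails after selecting $w^1,\dots,w^q\in W$. Let $\bar w\in W$ be their average, and put $\nu_i=\min\{\bar w_i,1-\bar w_i\}$. Since $0\le w^l_i\le q\bar w_i$ and $0\le1-w^l_i\le q(1-\bar w_i)$, we have
$$|w^l_i-\bar w_i|\le q\nu_i,\qquad\sum_i\nu_i\le k. \tag{8}$$

*Step 1: admissible perturbations barely change the direction.* Let
$$\mathcal D=\Big\{\xi\in\mathbb R^n:\ |\xi_i|\le\nu_i\text{ for all }i,\ \ \sum_i\xi_i=0,\ \ \|A_v\xi\|\le r\Big\}.$$
For $\xi\in\mathcal D$, both $\bar w\pm\xi$ lie in $R(v,2r)$. Since $F_v$ is affine, Lemma B.1(ii) gives
$$\operatorname{gap}(\bar w+\xi)+\operatorname{gap}(\bar w-\xi)\le2\operatorname{gap}(\bar w)+Cr^2\le Cr^2 .$$
Gaps are nonnegative, so each is at most $Cr^2$. By (7), the $j$-th coordinates of $p_{\bar w+\xi}$ and $p_{\bar w}$ differ by at most $C\kappa_jr$. Applying Lemma B.1(iii) to both points gives
$$|(B_v\xi)_j|\le C(\kappa_j+\alpha)r\qquad\text{for all }\xi\in\mathcal D. \tag{9}$$

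*Step 2: an approximate linear equation.* Convex duality gives
$$\max_{\xi\in\mathcal D}(B_v\xi)_j=\min_{\tau_j\in\mathbb R,\ \Lambda_j\in\mathbb R^{2d}}\Big\{r\|\Lambda_j\|+\frac1N\sum_i\nu_i\big|(b_i)_j-\tau_j-\Lambda_j^\top a_i\big|\Big\}.$$
Equality and attainment hold because $\xi=0$ is feasible and strictly satisfies the only non-polyhedral constraint. Collect the minimizers into a vector $\tau$ and a matrix $\Lambda$ with rows $\Lambda_j^\top$. Summing (9) over $j$ and using regularity, we obtain
$$b_i=\tau+\Lambda a_i+\zeta_i,\qquad\|\Lambda\|\le C\kappa_*,\qquad\frac1N\sum_i\nu_i\|\zeta_i\|\le C\kappa_*r. \tag{10}$$

*Step 3: solving the equation.* By the definition of $b_i$, there are scalars $s_i$ with $g_i=\|\theta_v\|H_vb_i+s_iH_vp_v$. Substituting (10) and (5) gives
$$g_i=\|\theta_v\|H_v(\tau+\zeta_i)+s_iH_vp_v+M_1g_i+\omega_iM_2g_i,$$
where $M_1,M_2$ do not depend on $i$ and have norm at most $C\kappa_*$. For small $c_1$ we have $\|M_1\|\le1/2$. Moving $M_1g_i$ to the left and inverting $I-M_1$ yields
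$$g_i=e+s_ie'+\zeta_i'+\omega_iMg_i .$$
Here the vectors $e,e'$ and the matrix $M$ do not depend on $i$. Also $\|\zeta_i'\|\le C\|\zeta_i\|$, and $\|\omega_iM\|\le C\kappa_*\le1/K\le1/2$ for small $c_1$. Iterating,
$$g_i=\sum_{j=0}^T(\omega_iM)^j(e+s_ie'+\zeta_i')+(\omega_iM)^{T+1}g_i .$$
Let $V=\operatorname{span}\{M^je,M^je':0\le j\le T\}$, so that $\dim V\le2T+2$. The last display bounds the distance from $g_i$ to $V$. Together with (5), it gives
$$\operatorname{dist}(a_i,V\times V)\le C\|\zeta_i\|+C\kappa_*K^{-T}.$$
Now use (8), (10) and $\alpha K^{-T}\le r_T\le r$. For every $l$,
$$\operatorname{dist}\big(A_v(w^l-\bar w),V\times V\big)\le Cq\kappa_*r .$$
Adjoin $A_v(\bar w-v)$ to $V\times V$. The resulting subspace has dimension at most $4T+5=q/2$, and every $A_v(w^l-v)$ is within $Cq\kappa_*r$ of it.

*Step 4: comparing volumes.* Let $Y$ have columns $A_v(w^l-v)$, $l\le q$. Each column is more than $\eta$ from the span of its predecessors. The product of the $q$ singular values of $Y$ therefore exceeds $\eta^q$. All of them are at most $\sqrt q\,r$. By Step 3, the smallest $q/2$ are at most $Cq^{3/2}\kappa_*r$. Hence
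$$\frac{r^2}{128K^2d}=\eta^2<Cq^2\kappa_*r^2\le\frac{18^2Cc_1r^2}{K^2d},$$
where we used $q\le18T$. This is a contradiction for small $c_1$. ∎

**Lemma B.4** (Rounding). *If $x_0$ is regular, then $\max_{w\in\mathcal W^{(k)}}F(w)\ge F^*-CT/n^2$.*

*Proof.* Let $v$ maximize $F$ on $P$, and put $W=\{w\in R(v,r_T):F_v(w)\ge F^*\}$. This set contains $v$, and $\operatorname{gap}\le E_T$ on it by Lemma B.1(ii). Lemma B.3 provides a subspace $U$ with $\dim U\le q-1$ that satisfies (3). Consider the polytope
$$Q=\{w\in P:F_v(w)=F^*,\ A_v(w-v)\perp U\},$$
which also contains $v$. If $w\in Q$ and $\|A_v(w-v)\|\le r_T$, then $w\in W$, and (3) gives $\|A_v(w-v)\|\le r_T/(8K)$. No point of $Q$ therefore has $\|A_v(w-v)\|=r_T$. By convexity, $Q\subseteq W$.

The polytope $Q$ is the cube $[0,1]^n$ intersected with at most $q+1$ hyperplanes. A vertex $w$ of $Q$ thus has at most $q+1$ fractional coordinates, and $F(w)\ge F^*-E_T$.

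If $w$ is not integral, it has two fractional coordinates, because its coordinates sum to an integer. Transfer weight between them, in a direction in which the affine function $F_w$ does not decrease, until one becomes integral. The change $\xi$ satisfies $\|A_w\xi\|\le C/n$. By Lemma B.1(ii) with anchor $w$, the value of $F$ drops by at most $C/n^2$. After at most $q+1$ such transfers we reach $\mathcal W^{(k)}$. ∎

### B.3 Proof of Theorem 4.1

If $\alpha>c_0$, the output $0$ is robustly valid and costs at most $1\le\alpha^2/c_0^2$. All claims then hold for large enough constants. Assume from now on that $\alpha\le c_0$.

**The fallback and part (b).** By (4), every feasible point of (1) is robustly valid. Also $\theta_w^\top p_{\mathbf 1}\ge b_0/2$ for all $w\in P$.

Let $x^*$ attain $\mathrm{OPT}_k(x_0)$. Put $s=4\delta/b_0\le1$ and $x'=(1-s)x^*+sp_{\mathbf 1}\in\mathcal X$. At each vertex $w$ of $P$,
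$$\tilde\theta_w^\top x'\ge sb_0/2-\delta=\delta .$$
So $x'$ is feasible for (1), and $x^{(1)}$ costs at most $\mathrm{OPT}_k(x_0)+2s$. The output never costs more than $x^{(1)}$, which proves the first inequality in (b).

Next let $x^*$ attain $\mathrm{OPT}_0(x_0)$, and define $x'$ in the same way with $s=2\alpha/(\gamma b_0)\le1$. Then $\theta_w^\top x'\ge-\alpha/\gamma+sb_0/2=0$. Hence $\mathrm{OPT}_k(x_0)\le\mathrm{OPT}_0(x_0)+2s$, which proves the second inequality.

**The covering invariant.** Suppose step 3 of RECAP is reached, so that $\alpha K\le c_0$. For $w\in W_t(v)$, let $v'\in\mathcal A_{t+1}$ be the point selected from its cube. By (3) and the diameter of the cubes, $\|A_v(w-v')\|\le r_t/(2K)$. Lemma B.1(iv) gives
$$\|A_{v'}(w-v')\|\le\frac{r_t}{2K}+C_0\alpha r_t\le r_{t+1}.$$
Thus the regions at level $t+1$ cover every $W_t(v)$. The region at level $0$ is all of $P$, by Lemma B.1(i).

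On regions at level $t$ we have $|F-F_v|\le E_t$, so $\mu_t\le F^*+E_t$. Consequently,
$$w\in R(v,r_t)\setminus W_t(v)\quad\Longrightarrow\quad\operatorname{gap}(w)>4E_t. \tag{11}$$
A maximizer of $F$ is therefore covered at every level reached. It follows that
$$|\mu_t-F^*|\le E_t,\qquad\operatorname{gap}\le8E_t\ \text{ on }W_t(v),\qquad\operatorname{gap}(\hat w)\le2E_T. \tag{12}$$

**Part (a).** It remains to show that $x^{(2)}$ is robustly valid whenever step 5 is reached. By (12) and $F^*\le1$,
$$F^*+4E_T\le\lambda\le\max\{0,F^*\}+6E_T\le2. \tag{13}$$
Take any $w\in P$. By the covering invariant and (11), there are $t$ and $v\in\mathcal A_t$ with $w\in R(v,r_t)$ such that either $t=T$ or $\operatorname{gap}(w)>4E_t$. Lemma B.1(i) and the check in step 4 give $\|p_w-p_{\hat w}\|\le2C_0r_t$. Since both vectors have unit length,
$$p_w^\top(x_0+\lambda p_{\hat w})=\lambda-F(w)-\frac\lambda2\|p_w-p_{\hat w}\|^2\ge\operatorname{gap}(w)+4E_T-4E_t\ge0 .$$
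This proves (a) for all users, regular or not.

**Part (c).** We may assume that the claimed failure probability is less than one. Since $\phi\ge1/2$ and $K^4=16k^{4/T}$, a large enough constant in (c) then ensures $\alpha K\le c_0$ and $d\alpha\le\kappa_*/2$. By Lemma B.2,
$$\Pr[x_0\text{ is not regular}]\le\Pr[\kappa>\kappa_*/2]\le C\,T^4K^4d^4\phi\,\alpha,$$
which has the claimed form.

Let $x_0$ be regular. By (12) and Lemma B.3, no call to SPAN fails. The check in step 4 passes for $t=0$ by Lemma B.1(i). For $t\ge1$, each $v\in\mathcal A_t$ has $\operatorname{gap}(v)\le8E_{t-1}=8K^2E_t$. Using (7), (12) and $\kappa\le1/(4K)$, we get
$$\|p_v-p_{\hat w}\|\le\kappa\sqrt{10K^2E_t}\le C_0r_t .$$
So step 5 is reached. By (13), Lemma B.4 and (2),
$$\|\hat x-x_0\|\le\lambda\le\max\{0,F^*\}+6E_T\le\mathrm{OPT}_k(x_0)+CT/n^2 .$$

**Running time.** Each call to SPAN solves at most $4dq$ convex programs. Suppose it returns a subspace of dimension $m\ge1$. Only cubes meeting the ball of radius $r_t$ need to be tested, and these lie inside the ball of radius $2r_t$. The unit ball in $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$, so there are at most $(34K)^m$ such cubes. They can be listed by a search over adjacent cubes, and each is tested by one convex program. If $m=0$, there is one cube.

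The total number of anchors is therefore at most $2(34K)^{qT}=2\cdot68^{qT}k^q$. This gives the stated bound for every user. ∎

## C Proof of Theorem 4.3

Independent Set is NP-complete on cubic graphs (Garey and Johnson, 1979, problem GT20). By taking complements, it is NP-complete to decide whether a regular graph has a clique of a given size $s$. Let the graph have $m$ vertices, degree $\Delta$ and edge set $E$, with $2\le s\le m$. Let $e^*$ be the largest number of edges spanned by $s$ vertices. We show how to recover $e^*$ from the cost of a sufficiently accurate CFE. Asymptotic notation refers to $m\to\infty$.

**Construction.** Work in $\mathbb R^2\times\mathbb R^E$, where the first factor has basis $e_1,e_2$. For a vertex $a$, let $\chi_a\in\{0,1\}^E$ indicate its incident edges, and put $\bar z_a=(e_2+\chi_a/m)/2$. Set
$$J=m^{\lceil5/\varepsilon\rceil},\qquad k=sJ,\qquad n_0=2mJ,\qquad n=n_0^{\lceil4/\varepsilon\rceil},\qquad\gamma=\tfrac12,\qquad x_0=-e_2 .$$
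The vectors $z_i$ consist of $J$ copies of each $\bar z_a$, $J$ copies of each $-\bar z_a$, and $n-n_0$ copies of $e_1$. All lie in $\mathcal X$. The instance has polynomial size, with $d\le k^\varepsilon$ and $k\le n^\varepsilon$.

Write $\sigma(t)=1/(1+e^{-t})$. By symmetry, $\theta_{\mathbf 1}=te_1$ with $t=(1-n_0/n)\sigma(-t)$. Since $\sigma(-1/3)>0.4$, we have $t\ge1/3$ for large $m$.

**The retrained models.** Put $\beta=n_0/N$. The loss separates along $e_1$ and its orthogonal complement. After a set $S$ is removed, the model is therefore $t_Se_1+\vartheta_S$ with $\vartheta_S\perp e_1$.

Let $t_0$ solve $t_0=\frac{n-n_0}N\sigma(-t_0)$, so that $1/3\le t_0\le1$. Then $t_S=t_0+O(\beta)$, and $t_S=t_0$ when $S$ contains no copy of $e_1$. The other component satisfies
$$\vartheta_S=\frac1N\sum_{i\notin S,\ z_i\ne e_1}\sigma(-\vartheta_S^\top z_i)\,z_i,$$
so $\|\vartheta_S\|\le\beta$.

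With all sums restricted to $z_i\ne e_1$, define $z_S=\sum_{i\in S}z_i$, $M_S=\sum_{i\in S}z_iz_i^\top$ and $M=\sum_iz_iz_i^\top$. These $z_i$ sum to zero. Using $\sigma(-t)=\frac12-\frac t4+O(t^2)$ and substituting the resulting equation into itself once gives, uniformly in $S$,
$$\vartheta_S=-\frac{z_S}{2N}+\frac{(M-M_S)z_S}{8N^2}+O(\beta^3). \tag{14}$$

**The optimal cost.** Let $\lambda^*=\max_Se_2^\top\vartheta_S/t_S$. Call $S$ *pure* if it contains only copies of the vectors $-\bar z_a$. By (14), the ratio $e_2^\top\vartheta_S/t_S$ equals $k/(4Nt_0)+O(\beta^2)$ for pure sets. For all other sets it is at most $(k-1)/(4Nt_0)+O(\beta^2)$. Since $\beta^2=o(1/N)$, the maximum is positive and is attained at a pure set.

The point $x_0+\lambda^*e_1$ is robustly valid. Projecting onto its ray shows that $\mathrm{OPT}_k(x_0)\le\lambda^*$. Conversely, $\|t_Se_1+\vartheta_S\|=t_S+O(\beta^2)$, so (2) gives
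$$\mathrm{OPT}_k(x_0)=\lambda^*+O(\beta^3). \tag{15}$$

**Recovering the clique.** Suppose a pure set contains $j_a$ copies of $-\bar z_a$, and put $y=\sum_aj_a\bar z_a$. Then $z_S=-y$, $M_Se_2=y/2$ and $Me_2=J\sum_a\bar z_a$. Regularity of the graph gives $e_2^\top My=Jk(m+2\Delta/m^2)/4$. Also,
$$e_2^\top M_Sy=\frac{\|y\|^2}2=\frac18\Big(k^2+\frac1{m^2}\Big\|\sum_aj_a\chi_a\Big\|^2\Big).$$
The last squared norm is convex on the polytope $\{0\le j_a\le J,\ \sum_aj_a=sJ\}$. It is therefore maximized when $s$ of the $j_a$ equal $J$ and the rest vanish. Its maximum is $J^2(\Delta s+2e^*)$. Combining this with (14) and (15),
$$t_0\,\mathrm{OPT}_k(x_0)=\Gamma_0+\frac{J^2e^*}{32m^2N^2}+O(\beta^3),$$
where
$$\Gamma_0=\frac k{4N}+\frac{k^2+J^2\Delta s/m^2-2Jk(m+2\Delta/m^2)}{64N^2}.$$

Our parameters give $\beta^3=O(1/(n_0N^2))$ and $k^{2-\varepsilon}/n^2\le J^2/(m^3N^2)$. Both are $o(J^2/(m^2N^2))$. The cost of any output satisfying the theorem lies between $\mathrm{OPT}_k(x_0)$ and $\mathrm{OPT}_k(x_0)+k^{2-\varepsilon}/n^2$. This cost and $t_0$ can be computed to accuracy $n^{-3}$ in polynomial time.

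For large $m$, we can therefore recover $e^*$ by rounding to the nearest integer. The graph has an $s$-clique exactly when $e^*=\binom s2$. ∎
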